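\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hl}{{\hat\lambda_n}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Asymptotic Normality of Support Vector Machine Variants
       with Vanishing and Freely Tuned Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

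\begin{abstract}
Regularized kernel methods (SVMs) with a smooth loss function are known to be
asymptotically normal if the regularization parameter stays within
$o_P(n^{-1/2})$ of a positive constant. This article removes the rate
condition and allows the limit $0$. In the latter case, the parameter may be
chosen from the data by any rule which keeps it above a multiple of
$n^{-1/2}$. If the risk has a minimizer in the reproducing kernel Hilbert
space and the noise is non-degenerate, then the distribution of the
studentized error over the input space converges to the standard normal
distribution. This holds for every atomless input distribution and every
bounded kernel whose Hilbert space is dense in $L_2$, without conditions on
eigenvalues or eigenfunctions. In this generality, the threshold $n^{-1/2}$
is exact. For Sobolev kernels, the admissible range is larger and contains
the minimax optimal parameter. In addition, the whole regularization path is
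approximated by a Gaussian process at a rate which is optimal in $L_2$ up to
a factor $\sqrt{\log n}$. Finally, a question of Hable on centering at the
unregularized risk minimizer is answered for non-degenerate noise.
\end{abstract}

\section{Introduction}\label{sec-intro}

In classification and regression, an i.i.d.\ sample
$(X_1,Y_1),\dots,(X_n,Y_n)$ from an unknown distribution $P$ is used to
construct a function which predicts the output from the input. Regularized
kernel methods take the solution $f_{n,\lambda}$ of
\begin{equation}\label{emp}
  \min_{f\in H}\;\frac1n\sum_{i=1}^nL\big(X_i,Y_i,f(X_i)\big)+\lambda\|f\|_H^2,
\end{equation}
where $L$ is a convex loss function and $H$ is a reproducing kernel Hilbert
space (RKHS). As in \citet{SC08}, $f_{n,\lambda}$ is called the
\emph{empirical support vector machine} (SVM), whatever the loss function.
Replacing the average in (\ref{emp}) by the expectation gives the
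\emph{theoretical SVM} $f_\lambda$.

For smooth losses and smooth kernels on compact subsets of $\R^d$,
\citet[Theorem 3.1]{Hable12} proved that
$\sqrt n(f_{n,\hl}-f_{\lambda_0})$ converges weakly to a Gaussian process in
$H$, provided that the random parameter $\hl$ satisfies
\begin{equation}\label{hable}
  \sqrt n(\hl-\lambda_0)\to0\ \text{ in probability},\qquad\lambda_0>0.
\end{equation}
Condition (\ref{hable}) is restrictive in two ways. It excludes $\hl\to0$,
which is generally needed for consistency. It also confines the influence of
the data on $\hl$ to changes which have no first order effect on the
estimator. Hable left open whether assumptions on $P$ can make
$\sqrt n(f_{n,\hl}-f^*)$ asymptotically normal, where $f^*$ minimizes the
unregularized risk.

In this article, it is shown that asymptotic normality persists when $\hl$
tends to $0$ and depends on the data in an arbitrary way. The variance
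$\sigma_\lambda(x)^2$ of the Gaussian limit at a point $x$ then diverges as
$\lambda\to0$, so the error has to be standardized. The main theorem states
that, conditionally on the data and for a new input $X$,
$$
  \frac{\sqrt n\big(f_{n,\hl}(X)-f_\hl(X)\big)}{\sigma_\hl(X)}
  \;\leadsto\;\mathcal N(0,1)\qquad\text{in probability}
$$
whenever $cn^{-1/2}\le\hl\to0$. The variance may be replaced by its sandwich
estimate. The kernel only has to be bounded with a dense RKHS, and a
counterexample shows that $n^{-1/2}$ cannot be replaced by any smaller order.
Under a standard embedding condition, smaller parameters are admitted. For
Sobolev and Gaussian kernels, these include parameters for which $f_\hl$ may
be replaced by $f^*$. In contrast, $\sqrt n(f_{n,\hl}-f^*)$ is not tight in
$H$ for any choice of $\hl$ if the problem is infinite-dimensional,
$f^*\ne0$, and the noise is non-degenerate. A further theorem gives a
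non-asymptotic Gaussian approximation of the entire path
$\lambda\mapsto f_{n,\lambda}$.

\smallskip

Earlier work falls into two groups. The first keeps the limit $\lambda_0$
positive. It includes confidence sets \citep{Hable12b}, the bootstrap
\citep{CH13}, and the recent central limit theorem of
\citet[Theorem 2.1]{VS26}, which allows bounded continuous kernels but still
assumes (\ref{hable}). The second group lets a deterministic parameter tend to
$0$ under structural conditions. \citet{ShCh13} obtain a functional Bahadur
representation and pointwise normality for smoothing splines, and
\citet{TZ} treat linear functionals of kernel ridge regression in Sobolev
spaces. The closest result is due to \citet{SV26}. They construct Gaussian
and bootstrap couplings in $H$, and confidence bands, for the least-squares
loss with bounded residuals, a deterministic parameter, and a decay condition
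on the eigenvalues. Data-driven parameters are covered by the error bounds of
\citet{EL06} for splines, and by the limit theory of \citet{DHH26} for tuned
parametric estimators. The idea of judging confidence intervals by their
coverage across the input space goes back to \citet{Wahba83} and
\citet{Nychka88}.

\smallskip

Section \ref{sec-svm} introduces the notation and the assumptions. Section
\ref{sec-main} states the results, Section \ref{sec-sketch} outlines the proof
and the origin of its ingredients, and Section \ref{sec-concl} concludes. The
proofs are given in the appendix.

\section{Support Vector Machines}\label{sec-svm}

Let $\X$ be a measurable space and let $\Y\subset\R$ be closed. The
observations $Z_i=(X_i,Y_i)$ have distribution $P$, with marginal $P_X$ and
conditional distributions $P(\cdot|x)$. The empirical measure is $P_n$, and
$PF$ stands for $\int F\,dP$. Let $k$ be a bounded measurable kernel with
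separable RKHS $H$ and feature map $\Phi(x)=k(x,\cdot)$. After rescaling,
$k(x,x)\le1$, so that $\|f\|_\infty\le\|f\|_H$. The norm of $L_2(P_X)$ is
$\|\cdot\|_2$. The operator $T=P(\Phi\otimes\Phi)$ on $H$ has an orthonormal
eigenbasis $(e_i)$ with eigenvalues $t_i\ge0$, and $\sum_it_i\le1$.

A loss function is a measurable map $L:\X\times\Y\times\R\to[0,\infty)$.
Primes denote derivatives in the last argument. For $z=(x,y)$, write
$L'_f(z)=L'(z,f(x))$, $L''_f(z)=L''(z,f(x))$, and $g(z)=1+|L'(z,0)|$. The
following assumption is made throughout. It is implied by those of
\citet{Hable12}.
\begin{itemize}
\item[(A)] $L(z,\cdot)$ is convex and twice continuously differentiable,
$L(\cdot,0)\in L_1(P)$, $g\in L_2(P)$, and $L''$ is bounded on
$\X\times\Y\times[-a,a]$ for every $a>0$.
\end{itemize}
The risk is $\Rs(f)=\int L(z,f(x))\,P(dz)$, and $f_\lambda$ is the unique
minimizer of $\Rs(f)+\lambda\|f\|_H^2$. If $\Rs$ attains its minimum on $H$,
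we say that \emph{$f^*$ exists} and denote by $f^*$ the minimizer of smallest
norm. Define
$$
  A_f=P(L''_f\,\Phi\otimes\Phi),\quad K_\lambda=A_{f_\lambda}+2\lambda,\quad
  \psi_\lambda(z)=-K_\lambda^{-1}\big(L'_{f_\lambda}(z)\Phi(x)+2\lambda f_\lambda\big).
$$
The influence function $\psi_\lambda$ has mean zero. Let
$(\HH_\lambda)_{\lambda>0}$ denote a zero-mean $H$-valued Gaussian process
with the same covariances as $(\psi_\lambda(Z_1))_{\lambda>0}$, and let
$\sigma_\lambda(x)^2=\E\,\HH_\lambda(x)^2$. For a random parameter $\hl$ and
$\hat f=f_{n,\hl}$, the sandwich estimate of this variance is
$$
  \hat\sigma_n(x)^2=P_n\big(L'_{\hat f}\,\hat u_x\big)^2,\qquad
  \hat u_x=\big(P_n(L''_{\hat f}\,\Phi\otimes\Phi)+2\hl\big)^{-1}\Phi(x).
$$

For vanishing parameters, further conditions are used. Here $b\ge1$ and
$\alpha\in(0,1]$ are constants.
\begin{itemize}
\item[(B)] $L(z,\cdot)$ is three times continuously differentiable with
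$L''\le b$ and $|L'''|\le b$. Moreover, $\int g^4\,dP(\cdot|x)\le b$ for all
$x$ and, for every $a>0$,
$$\inf_{x\in\X,\,|t|\le a}\int L''(x,y,t)\,P(dy|x)>0.$$
\item[(C)] For every $a>0$, \
$\inf_{x\in\X,\,|t|\le a}\operatorname{Var}\big(L'(x,Y,t)\,|\,X=x\big)>0$.
\item[(E$_\alpha$)] There is a set $\X_0$ with $P_X(\X_0)=1$ such that
$$f(x)^2\le b\lambda^{-\alpha}\big(\|f\|_2^2+\lambda\|f\|_H^2\big)
  \qquad\forall\,x\in\X_0,\ f\in H,\ \lambda>0.$$
\end{itemize}
Condition (C) says that the noise is non-degenerate. Condition (E$_\alpha$) is
a form of the embedding property of \citet{FS20}. \emph{Condition (E$_1$)
always holds.} Weak convergence is denoted by $\leadsto$, and the standard
normal distribution function by $F_{\mathcal N}$.

\section{Asymptotic Normality}

\subsection{Main Results}\label{sec-main}

In the main theorem, nothing is assumed about how $\hl$ depends on the sample.

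\begin{theorem}\label{thm-main}
Let $\hl$ be positive random variables which converge in probability to some
$\lambda_0\in[0,\infty)$.
\begin{itemize}
\item[\rm(a)] If $\lambda_0>0$, then
$\sqrt n\,(f_{n,\hl}-f_\hl)\leadsto\HH_{\lambda_0}$ in $H$.
\item[\rm(b)] Let $\lambda_0=0$. Assume {\rm(B)}, {\rm(C)}, and
{\rm(E$_\alpha$)}. Assume also that $f^*$ exists, $P_X$ is atomless, and $H$
is dense in $L_2(P_X)$. If $\hat\lambda_n^{-\alpha}=O_P(\sqrt n)$, then
\begin{equation}\label{clt}
  \sup_{t\in\R}\Big|P_X\Big\{x:\sqrt n\big(f_{n,\hl}(x)-f_\hl(x)\big)
     \le t\,\sigma_\hl(x)\Big\}-F_{\mathcal N}(t)\Big|\;\to\;0
\end{equation}
in probability. The same is true with $\hat\sigma_n$ in place of $\sigma_\hl$.
\item[\rm(c)] In {\rm(b)}, $f_\hl$ may be replaced by $f^*$ if
$n\hl/\sigma_\hl(X)^2=O_P(1)$ for an independent $X\sim P_X$. This condition
holds in particular if $\hl=O_P(1/n)$.
\end{itemize}
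\end{theorem}

Part (a) is elementary. It contains Hable's theorem because
$\lambda\mapsto f_\lambda$ is locally Lipschitz. The substance is part (b).
With $\alpha=1$, it applies to any rule, such as cross-validation, which
selects $\hl$ from $[cn^{-1/2},\varepsilon_n]$, where $\varepsilon_n\to0$
arbitrarily slowly. For example, the intervals
$f_{n,\hl}(x)\pm t\,\hat\sigma_n(x)/\sqrt n$ contain $f_\hl(x)$ on a set of
inputs whose $P_X$-measure converges to $2F_{\mathcal N}(t)-1$. No claim is
made for an individual point $x$.

The next theorem shows that the order $n^{-1/2}$ is exact.

\begin{theorem}\label{thm-sharp}
Let $n^{-2/3}\le\lambda_n\to0$ and $\liminf_n\sqrt n\lambda_n=0$. There are a
kernel and a distribution which, with the least-squares loss and $\alpha=1$,
fulfill all assumptions of Theorem \ref{thm-main}\,{\rm(b)} on $L$, $k$, and
$P$, and for which the following holds. Along a subsequence,
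$$\sqrt n\big(f_{n,\lambda_n}(X)-f_{\lambda_n}(X)\big)/\sigma_{\lambda_n}(X)$$
converges weakly to the difference of two independent Poisson variables with
mean $1/2$. In particular, {\rm(\ref{clt})} fails.
\end{theorem}

Consequently, a deterministic lower bound $\lambda_n\to0$ on $\hl$ guarantees
(\ref{clt}) for all these kernels, distributions, and tuning rules \emph{if
and only if} $\liminf_n\sqrt n\lambda_n>0$. For the necessity, apply Theorem
\ref{thm-sharp} to $\max\{\lambda_n,n^{-2/3}\}$.

The third theorem is a quantitative statement in function spaces. It uses a
bound
\begin{equation}\label{path}
  \|f_\lambda\|_\infty+\|\lambda\,\partial_\lambda f_\lambda\|_\infty\le a
  \qquad\forall\,\lambda\ge\lambda_*.
\end{equation}
By Lemma \ref{lem-path}, this is always true for $a=2\|f_{\lambda_*}\|_H$. If
$f^*$ exists, then $a=2\|f^*\|_H$ works for all $\lambda_*$.

\begin{theorem}\label{thm-rate}
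Assume {\rm(B)}, {\rm(E$_\alpha$)}, and $g\le b$. Let $n\ge2$, let
$\lambda_*\in(0,1]$ fulfill {\rm(\ref{path})}, and put
$\rho=\lambda_*^{-2\alpha}n^{-1}\log n$. On an extension of the probability
space, there is a continuous version of $(\HH_\lambda)_{\lambda\ge\lambda_*}$
such that $R_\lambda=\sqrt n(f_{n,\lambda}-f_\lambda)-\HH_\lambda$ satisfies
\begin{align}
  \E\min\Big\{1,\sup_{\lambda\ge\lambda_*}\|R_\lambda\|_2^2\Big\}
    &\le C\rho,\label{rate2}\\
  \E\min\Big\{1,\lambda_*\sup_{\lambda\ge\lambda_*}\|R_\lambda\|_H^2\Big\}
    &\le C\rho+C\sum_i\min\{t_i/\lambda_*,\,\lambda_*^\alpha\rho\}.\label{rateH}
\end{align}
If $\Phi(\X)$ is covered by $b\eta^{-b}$ balls of radius $\eta$ in $H$ for
every $\eta\in(0,1]$, then also
\begin{equation}\label{ratesup}
  \E\min\Big\{1,\lambda_*\sup_{\lambda\ge\lambda_*}\|R_\lambda\|_\infty^2\Big\}\le C\rho.
\end{equation}
The constant $C$ depends only on $a$, $b$, $\alpha$, and the infimum in
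{\rm(B)}.
\end{theorem}

For fixed $\lambda_*$, the right-hand side of (\ref{rateH}) tends to $0$ for
every kernel. The covering condition holds for H\"older continuous kernels on
bounded subsets of $\R^d$, and hence for the kernels of \citet{Hable12}. For
these kernels and fixed $\lambda_*$, the error of the Gaussian approximation
is $O_P(\sqrt{\log n/n})$, uniformly in $x$ and $\lambda$, in every dimension.

The last theorem concerns Hable's question in its original form. Under (B)
and (C), the answer in $H$ is negative for each individual distribution,
apart from two degenerate cases. Theorem \ref{thm-main}\,(c) is the positive
counterpart.

\begin{theorem}\label{thm-no}
Assume {\rm(B)} and {\rm(C)}. If $f^*$ exists, $f^*\ne0$, and $T$ has infinite
rank, then $\sqrt n\|f_{n,\hl}-f^*\|_H\to\infty$ in probability for every
sequence of positive random variables $\hl$.
\end{theorem}

\begin{example}[Classification]
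Let $\Y=\{-1,1\}$. Conditions (A), (B), and $g\le b$ hold for every $P$ if $L$
is the logistic loss, the least-squares loss, or the smoothed hinge loss
$\varepsilon\log(1+e^{(1-yt)/\varepsilon})$. Condition (C) holds if
$P(Y=1|x)$ is bounded away from $0$ and $1$.
\end{example}

\begin{example}[Regression]
For the least-squares loss, (A)--(C) hold if $\E[Y^4|X=x]$ is bounded and
$\operatorname{Var}(Y|X=x)$ is bounded away from $0$.
\end{example}

\begin{example}[Smooth kernels]
Let $\X=[0,1]^d$, let $P_X$ have a density which is bounded away from $0$, and
let $H$ be continuously embedded in the Sobolev space $W^{s,2}$ with $s>d/2$.
The interpolation inequality
$\|f\|_\infty\le C\|f\|_2^{1-\alpha}\|f\|_{W^{s,2}}^\alpha$ gives (E$_\alpha$)
with $\alpha=d/(2s)$. For the Gaussian kernel, every $\alpha$ is therefore
possible, and part (c) applies whenever $n^{-q}\le\hl\le C/n$ for some $q$.

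Now let $H=W^{s,2}$ on the torus, with a translation invariant kernel, and let
the density also be bounded. Under (B) and (C), and if $f^*$ exists, Lemmas
\ref{lem-comp} and \ref{lem-var} and a Fourier expansion give
$\sigma_\lambda(x)^2\asymp\lambda^{-\alpha}$ for $\lambda\le1$. Part (c) then
covers every rule with
$$cn^{-s/d}\le\hl\le Cn^{-2s/(2s+d)}.$$
The upper end is the minimax optimal order.
\end{example}

\begin{remark}[Optimality of (\ref{rate2})]
Let $2\le M\le n$, let $P_X$ be uniform on $\{1,\dots,M\}$, and let $Y=1$. Take
the least-squares loss and $k(x,x')=M^{1-1/\alpha}\mathbf 1\{x=x'\}$. The
assumptions of Theorem \ref{thm-rate} hold with absolute constants. For
$\lambda_*=M^{-1/\alpha}$, we have $f_{\lambda_*}=1/2$ and
$f_{n,\lambda_*}(x)=n_x/(n_x+n/M)$, where $n_x$ is the number of observations
at $x$. The possible values of $\sqrt n(f_{n,\lambda_*}(x)-1/2)$ in
$[-\sqrt n/3,\sqrt n/3]$ are thus at least $cM/\sqrt n$ apart. The variable
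$\HH_{\lambda_*}(x)$ is normal with variance $(M-1)/16$. With probability
bounded away from $0$, it has distance at least $c'M/\sqrt n$ from all
possible values. By concavity of $\min\{1,\cdot\}$, every coupling satisfies
$$\E\min\{1,\|R_{\lambda_*}\|_2^2\}\ge c''\min\{1,\lambda_*^{-2\alpha}/n\}.$$
So at most the factor $\log n$ can be removed from (\ref{rate2}).
\end{remark}

\subsection{Supplements and Sketch of the Proof}\label{sec-sketch}

Theorem \ref{thm-main}\,(b) is proved in three steps.

1. The error $f_{n,\lambda}-f_\lambda$ is replaced by $P_n\psi_\lambda$,
simultaneously for all $\lambda$. Such expansions in the norm
$(\|f\|_2^2+\lambda\|f\|_H^2)^{1/2}$ are standard; see \citet{ShCh13}. At the
threshold, $\sqrt n$ times the remainder is only shown to be bounded in
$L_2(P_X)$. This suffices because $\sigma_\lambda(x)\to\infty$.

2. The whole path $\lambda\mapsto\psi_\lambda(z)$ is regarded as one vector in
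a Hilbert space, and the sum of these vectors is coupled with a Gaussian
vector. The coupling adapts the method of \citet{Bonis20}, who combines
exchangeable pairs and Hermite expansions with transport along the
Ornstein--Uhlenbeck interpolation. Wasserstein bounds for bounded vectors are
given by \citet{Zhai18} and \citet{EMZ20}. Couplings which control many
projections at once appear in \citet{FK24} and \citet{Ruan26}. Steps 1 and 2
are tools, and no priority is claimed for them.

3. For the Gaussian path, the distribution of
$\HH_\lambda(\cdot)/\sigma_\lambda(\cdot)$ under $P_X$ is shown to be close to
$\mathcal N(0,1)$ for \emph{all} small $\lambda$ at once. This is analogous to
the central limit theorem of \citet{SZ54} for random trigonometric
polynomials. The difficulty is that $\sigma_\lambda(x)$ may diverge
arbitrarily slowly, and at different speeds for different $x$, so that a union
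bound over the scales of $\lambda$ does not work. Instead, the input space is
divided into layers $\sigma_\lambda(x)\approx2^m$. The contribution of a layer
has fluctuations of order $2^{-m}$. Two monotonicity properties of the path
show that, as seen from one layer, the set of all parameters has polynomial
covering numbers. The contributions are therefore summable.

\section{Conclusions}\label{sec-concl}

Asymptotic normality of SVMs with smooth losses requires neither a positive
limit of the regularization parameter nor a stable tuning rule. In the setting
of Theorem \ref{thm-main}\,(b), a lower bound of order $n^{-1/2}$ suffices for
every kernel, and no smaller order does. The usual sandwich intervals then
have asymptotically the nominal coverage across the input space, without
sample splitting.

The results for vanishing parameters need more than Hable's assumptions, and
they do not cover the unsmoothed hinge loss. The range in Theorem
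\ref{thm-main}\,(b) is shown to be exact only for $\alpha=1$, and the
necessity of the logarithm in Theorem \ref{thm-rate} is not decided here.

\section{Appendix: Proof of the Main Results}

The positive constants $c,C$ may change from line to line. They may depend on
$a$, $b$, $\alpha$, the infima in (B) and (C), and the test function
$\vartheta$ introduced below, but not on $n$, $\lambda$, $\lambda_*$, or $x$.
The symbol $\asymp$ means equality up to such constants. A dot denotes
$\lambda\,\partial_\lambda$, the derivative with respect to $\log\lambda$.

\subsection{Preparations}

Two standard inequalities are used for suprema. If $F$ is a Banach space
valued function on $[0,1]$ which is the integral of its derivative, then
\begin{equation}\label{sob}
  \sup_u\|F(u)\|^p\le C_p\int_0^1\big(\|F\|^p+\|F'\|^p\big)\,du.
\end{equation}
Next, let $\Theta(t)=t^p$ or $\Theta(t)=e^{t^2}-1$, with Orlicz norm
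$\|\cdot\|_\Theta$. In the second case the norm is written
$\|\cdot\|_{\rm sg}$. If $(V_s)$ is a separable process whose index set has
packing numbers $D(\eta)$ and diameter $d_0$ for the semimetric
$\|V_s-V_{s'}\|_\Theta$, then
\begin{equation}\label{chain}
  \Big\|\sup_{s,s'}|V_s-V_{s'}|\Big\|_\Theta
  \le C_\Theta\int_0^{d_0}\Theta^{-1}\big(D(\eta)\big)\,d\eta;
\end{equation}
see \citet[Corollary 2.2.5]{VW96}.

\begin{lemma}\label{lem-path}
The map $\lambda\mapsto f_\lambda$ is continuously differentiable,
$\|\dot f_\lambda\|_H\le\|f_\lambda\|_H$, and
\begin{equation}\label{mono}
  \|f_\lambda-f_\mu\|_H^2\le\|f_\mu\|_H^2-\|f_\lambda\|_H^2
  \qquad\text{for }\mu<\lambda.
\end{equation}
If $f^*$ exists, then $\|f_\lambda\|_H\le\|f^*\|_H$ and $f_\lambda\to f^*$ in
$H$ as $\lambda\to0$. If also {\rm(B)} holds, then
$\|f_\lambda-f^*\|_2^2=o(\lambda)$.
\end{lemma}
\begin{proof}
By dominated convergence, $\Rs$ is twice continuously differentiable with
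gradient $P(L'_f\Phi)$ and Hessian $A_f\ge0$. The implicit function theorem,
applied to $\nabla\Rs(f_\lambda)=-2\lambda f_\lambda$, gives
$\dot f_\lambda=-2\lambda K_\lambda^{-1}f_\lambda$, and
$\|2\lambda K_\lambda^{-1}\|\le1$. Monotonicity of $\nabla\Rs$ means
$\la\mu f_\mu-\lambda f_\lambda,f_\lambda-f_\mu\ra_H\ge0$. This is equivalent to
$$(\lambda+\mu)\|f_\lambda-f_\mu\|_H^2
  \le(\lambda-\mu)\big(\|f_\mu\|_H^2-\|f_\lambda\|_H^2\big),$$
which implies (\ref{mono}).

If $f^*$ exists, then
$\Rs(f_\lambda)+\lambda\|f_\lambda\|_H^2\le\Rs(f^*)+\lambda\|f^*\|_H^2$, so
$\|f_\lambda\|_H\le\|f^*\|_H$. By (\ref{mono}), $f_\lambda$ converges as
$\lambda\to0$. The limit minimizes $\Rs$ and has norm at most $\|f^*\|_H$, so
it equals $f^*$. Under (B),
$$c\|f_\lambda-f^*\|_2^2
  \le\la\nabla\Rs(f_\lambda)-\nabla\Rs(f^*),f_\lambda-f^*\ra_H
  =-2\lambda\la f_\lambda,f_\lambda-f^*\ra_H=o(\lambda).$$
\end{proof}

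Under (B) and for $\|f\|_\infty\le a$, we have $A_f=P(w_f\Phi\otimes\Phi)$ with
the weight $w_f(x)=\int L''_f\,dP(\cdot|x)\in[c,b]$. The next lemma compares
different weights.

\begin{lemma}\label{lem-comp}
Let $w_1,w_2:\X\to[c,C]$ be measurable, let $h\in H$, and put
$u_j=(P(w_j\Phi\otimes\Phi)+2\lambda)^{-1}h$. Then
$$\|u_1-u_2\|_2\le c^{-1}\|w_1-w_2\|_\infty\|u_2\|_2.$$
In particular, $\|u_1\|_2\asymp\|u_2\|_2$.
\end{lemma}
\begin{proof}
Subtract the two defining equations and take the inner product with
$v=u_1-u_2$. This gives $P(w_1v^2)+2\lambda\|v\|_H^2=P((w_2-w_1)u_2v)$. Now use
the Cauchy--Schwarz inequality.
\end{proof}

Define
$$s_\lambda(x)^2=\big\|(T+\lambda)^{-1}\Phi(x)\big\|_2^2
  =\sum_i\frac{t_i\,e_i(x)^2}{(t_i+\lambda)^2}.$$
This is non-increasing in $\lambda$, and $s_\lambda\asymp s_\mu$ for
$\lambda\in[\mu,e\mu]$. Furthermore, put
$$u_{f,\lambda,x}=(A_f+2\lambda)^{-1}\Phi(x),\qquad
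  v_{f,\lambda,x}=L'_fu_{f,\lambda,x}-P(L'_fu_{f,\lambda,x})\in L_2(P).$$
The value of the function $\psi_\lambda(z)$ at a point $x'$ is
$-v_{f_\lambda,\lambda,x'}(z)$.

\begin{lemma}\label{lem-var}
Under {\rm(B)} and {\rm(C)}, and for $\|f\|_\infty\le a$,
$$\|v_{f,\lambda,x}\|_{L_2(P)}\asymp\|u_{f,\lambda,x}\|_2\asymp s_\lambda(x).$$
In particular, $\sigma_\lambda\asymp s_\lambda$ if $\|f_\lambda\|_\infty\le a$.
If $P_X$ is atomless and $H$ is dense in $L_2(P_X)$, then
$0<s_\lambda(x)\uparrow\infty$ as $\lambda\downarrow0$ for almost every $x$.
\end{lemma}
\begin{proof}
The first relation follows by conditioning on the input. The upper bound uses
$|L'_f|\le Cg$ and the lower bound uses (C). The second relation is Lemma
\ref{lem-comp} with $w_2=2$.

If $H$ is dense, the functions $\bar e_i=e_i/\sqrt{t_i}$ with $t_i>0$ form an
orthonormal basis of $L_2(P_X)$, and $s_\lambda^2\uparrow\sum_i\bar e_i^2$.
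Suppose that this sum is at most $M$ on a set of positive measure. That set has
a subset $B$ with $0<P_X(B)<1/M$. Then
$$P_X(B)=\sum_i\Big(\int_B\bar e_i\,dP_X\Big)^2\le M\,P_X(B)^2,$$
which is a contradiction. Finally, whether $s_\lambda(x)$ is positive does not
depend on $\lambda$.
\end{proof}

From here to the end of Subsection \ref{sub-coupling}, assume (B),
(E$_\alpha$), and (\ref{path}). For $\mu\ge\lambda_*$, let $H_\mu$ be the space
$H$ with the inner product $\la f,h\ra_\mu=\la(T+\mu)f,h\ra_H$. Put
$\phi(x)=(T+\mu)^{-1}\Phi(x)$ and $N=b\mu^{-\alpha}$. Then
\begin{equation}\label{phi}
  h(x)=\la h,\phi(x)\ra_\mu,\qquad\|\phi(x)\|_2=s_\mu(x),\qquad
  \|\phi(x)\|_\mu^2\le N\ \text{ on }\X_0,
\end{equation}
and $P(\phi\otimes\phi)\le I$ as an operator on $H_\mu$. There is a $c_0>0$
such that
\begin{equation}\label{coerc}
  \la K_\lambda h,h\ra_H\ge c_0\|h\|_\mu^2
  \qquad\forall\,h\in H,\ \lambda\in[\mu,e\mu].
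\end{equation}

\begin{lemma}\label{lem-infl}
Let $\lambda\in[\mu,e\mu]$ and $h\in H$. Put $q_\lambda=K_\lambda^{-1}(T+\mu)h$
and $F_\lambda=L'_{f_\lambda}q_\lambda$. There is a function $\nu\ge0$ on $\X$
with $\|\nu\|_2\le C\|h\|_2$ and $\nu\le C\sqrt N\|h\|_\mu$ on $\X_0$ such that
$$|F_\lambda(z)|+|\dot F_\lambda(z)|+|\la\psi_\lambda(z),h\ra_\mu|
  +|\la\dot\psi_\lambda(z),h\ra_\mu|\le g(z)\nu(x).$$
In particular,
$\|\psi_\lambda(z)\|_\mu+\|\dot\psi_\lambda(z)\|_\mu\le C\sqrt Ng(z)$ for
$x\in\X_0$.
\end{lemma}
\begin{proof}
We have $\la\psi_\lambda,h\ra_\mu=-(F_\lambda-PF_\lambda)$. By (\ref{coerc}),
$\|q_\lambda\|_\mu\le C\|h\|_\mu$. Lemma \ref{lem-comp} with $w_2=2\lambda/\mu$
gives $\|q_\lambda\|_2\le C\|h\|_2$. Differentiation of the defining equation
yields
$$K_\lambda(\dot q_\lambda+q_\lambda)
  =P\big((L''_{f_\lambda}-L'''_{f_\lambda}\dot f_\lambda)\,q_\lambda\Phi\big).$$
Taking the inner product with $\dot q_\lambda+q_\lambda$ and using
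(\ref{coerc}) shows $\|\dot q_\lambda+q_\lambda\|_\mu\le C\|q_\lambda\|_2$. So
$\dot q_\lambda$ satisfies the same two bounds as $q_\lambda$. Since
$|L'_{f_\lambda}|\le Cg$ and $|L''_{f_\lambda}\dot f_\lambda|\le C$, the
function
$\nu=C(|q_\lambda|+|\dot q_\lambda|+\|q_\lambda\|_2+\|\dot q_\lambda\|_2)$
has the required properties.
\end{proof}

\subsection{Linearization Along the Path}

Put $\Delta_\lambda=P_n\psi_\lambda$. For a function $\omega$ of $z$, let
$M[\omega]=(P_n-P)(\omega\,\phi\otimes\phi)$, an operator on $H_\mu$. Define
$$\Gamma_\mu=\sup_{\lambda\in[\mu,e\mu]}\Big(
  \big\|M[L''_{f_\lambda}]\Delta_\lambda\big\|_\mu+(P_n\Delta_\lambda^4)^{1/2}\Big).$$

\begin{lemma}\label{lem-lin}
If $N\le n$, then $\E\Gamma_\mu^2\le CN^2/n^2$. Moreover, there is an event
$\Omega_\mu$ of probability at least $1-CN^3/n^2$ on which, for all
$\lambda\in[\mu,e\mu]$ and $h\in H$,
$$\|f_{n,\lambda}-f_\lambda-\Delta_\lambda\|_\mu\le C\Gamma_\mu,\qquad
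  P_nh^2\le2\|h\|_\mu^2,$$
and $P_n(L''_{f_{n,\lambda}}h^2)+2\lambda\|h\|_H^2\ge\frac{c_0}2\|h\|_\mu^2$.
\end{lemma}
\begin{proof}
\emph{Part 1: Moments.} Let $|\omega|\le C$, and let $\Psi$ be $\psi_\lambda$
or $\dot\psi_\lambda$. Write $\Psi_i=\Psi(Z_i)$ and
$M[\omega]=n^{-1}\sum_iM_i$. By (\ref{phi}), $\|M_i\|_\HS\le CN$ and
$\E M_i^2\le CN\cdot I$. As the $M_i$ are independent, centered, and
self-adjoint,
\begin{equation}\label{op}
  \E\|M[\omega]\|^4\le\E\tr M[\omega]^4
  \le\frac{n\,\E\tr M_1^4+3n^2\tr\big((\E M_1^2)^2\big)}{n^4}\le C\frac{N^3}{n^2}.
\end{equation}

Next, $M[\omega]P_n\Psi=n^{-2}\sum_{i,j}M_i\Psi_j$. Terms with $i\ne j$ are
orthogonal unless they involve the same two indices, and
$\E\|M_1\Psi_2\|_\mu^2\le CN\,\E\|\Psi_2\|_\mu^2\le CN^2$. On the diagonal,
$\E\|M_1\Psi_1\|_\mu^2\le CN^3$ and
$$\|\E M_1\Psi_1\|_\mu=\big\|\E[\omega(Z_1)\Psi_1(X_1)\phi(X_1)]\big\|_\mu
  \le C\big(\E\Psi_1(X_1)^2\big)^{1/2}\le CN.$$
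Hence $\E\|M[\omega]P_n\Psi\|_\mu^2\le CN^2/n^2$.

Given $Z_1$, the variables $\Psi_j(X_1)$, $j\ge2$, are i.i.d.\ and centered. By
Lemma \ref{lem-infl} with $h=\phi(X_1)$, their second and fourth moments are at
most $CN$ and $CN^3$. Also $\E\Psi_1(X_1)^4\le CN^4$. Hence
$\E\big((P_n\Psi)(X_1)\big)^4\le CN^2/n^2$.

These bounds apply to $\omega=L''_{f_\lambda}$ and to its derivative
$L'''_{f_\lambda}\dot f_\lambda$. Thus (\ref{sob}) gives
$\E\Gamma_\mu^2\le CN^2/n^2$ and
$\E\sup_\lambda\|M[L''_{f_\lambda}]\|^4\le CN^3/n^2$.

\emph{Part 2: The minimizer.} For a small constant $c_1$, let $\Omega_\mu$ be
the event
$$\|M[1]\|\le1,\qquad\sup_\lambda\|M[L''_{f_\lambda}]\|\le c_0/4,\qquad
  \sqrt N\,\Gamma_\mu\le c_1.$$
By Part 1, it has the stated probability. On this event
$P_nh^2\le2\|h\|_\mu^2$, and H\"older's inequality gives
$$P_n(|\Delta_\lambda|h^2)\le(P_n\Delta_\lambda^4)^{1/4}(P_n|h|^{8/3})^{3/4}
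  \le2(\sqrt N\Gamma_\mu)^{1/2}\|h\|_\mu^2.$$
Let $J$ be the objective function in (\ref{emp}), and let
$\tilde f=f_\lambda+\Delta_\lambda$. On the ball
$\|f-\tilde f\|_\mu\le c_2/\sqrt N$, the Hessian form of $J$ is at least
$$\big(\tfrac34c_0-2b\sqrt{c_1}-2bc_2\big)\|h\|_\mu^2\ge\tfrac12c_0\|h\|_\mu^2$$
if $c_1$ and $c_2$ are small. Since
$\nabla J(f_\lambda)=-K_\lambda\Delta_\lambda$, the derivative of $J$ at
$\tilde f$ in direction $h$ equals
$$\big\la M[L''_{f_\lambda}]\Delta_\lambda,h\big\ra_\mu
  +P_n\big((L'_{\tilde f}-L'_{f_\lambda}-L''_{f_\lambda}\Delta_\lambda)h\big).$$
Its absolute value is at most $C\Gamma_\mu\|h\|_\mu$. Integrating the Hessian
along the segment from $\tilde f$ to $f_{n,\lambda}$ yields
$$\tfrac12c_0\min\big\{\|f_{n,\lambda}-\tilde f\|_\mu,\;c_2/\sqrt N\big\}
  \le C\Gamma_\mu\le Cc_1/\sqrt N.$$
If $c_1$ is small relative to $c_2$, then $f_{n,\lambda}$ lies in the ball, and
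the assertions follow.
\end{proof}

\subsection{Gaussian Coupling of the Path}\label{sub-coupling}

\begin{lemma}\label{lem-coupling}
Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in a
separable Hilbert space with covariance $\Sigma$ and $\|\xi_i\|\le\beta$. Put
$S=n^{-1/2}\sum_i\xi_i$ and $\delta=2\beta/\sqrt n$. There is a coupling of $S$
and $G\sim\mathcal N(0,\Sigma)$ such that, for all $p\ge2$ and all $h$,
$$\|\la S-G,h\ra\|_{L_p}\le C_p\min\Big\{\delta\|h\|\sqrt{\log n},\;\;
  \delta\|h\|+\big(\delta\|h\|\,\|\Sigma^{1/2}h\|\big)^{1/2}\Big\}.$$
\end{lemma}
\begin{proof}
\emph{Part 1: Reductions.} By scaling, let $\delta=1$, so that
$\|\Sigma\|\le n/4$. Let $\Pi_0$ be the spectral projection of $\Sigma$ for
$[0,1]$, and let $\Pi_j$ be the one for $(2^{j-1},2^j]$, $j\ge1$. At most
$C\log n$ of them are non-zero, and
$\|\Pi_jh\|\le\min\{\|h\|,2^{-(j-1)/2}\|\Sigma^{1/2}h\|\}$ for $j\ge1$. It
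therefore suffices to construct a coupling with
\begin{equation}\label{besov}
  \|\la S-G,h\ra\|_{L_p}\le C_p\sum_j\|\Pi_jh\|.
\end{equation}
We may assume that the dimension is finite. Otherwise, couple the projections
onto the first $d$ eigenvectors of $\Sigma$ and extend this to a coupling of
$S$ and $G$. These couplings are tight because their marginals are fixed. The
omitted parts of $\la S,h\ra$ and $\la G,h\ra$ tend to $0$ in $L_p$ as
$d\to\infty$, so every weak limit point satisfies (\ref{besov}).

\emph{Part 2: A velocity field.} Let $\zeta$ be standard normal and let the
$\xi_i'$ be copies of the $\xi_i$, all independent. The vectors
$D_i=(\xi_i'-\xi_i)/\sqrt n$ are symmetric, with $\|D_i\|\le1$ and
$n\E D_i\otimes D_i=2\Sigma$. For $\theta\in[0,1]$ and $r\ge0$, put
\begin{gather*}
  \kappa=\sqrt{1-\theta},\qquad B=I+\theta\Sigma,\qquad
  W_\theta=\kappa S+B^{1/2}\zeta,\\
  J_r=B(B+r)^{-1},\qquad Q_r=-\partial_rJ_r=B(B+r)^{-2},\\
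  y_i=\kappa B^{-1/2}J_rD_i,\qquad
  E_i=\exp\big(\la y_i,\zeta\ra-\|y_i\|^2/2\big).
\end{gather*}
Then $\|y_i\|\le\kappa(1+r)^{-1/2}$, $\int_0^\infty Q_r\,dr=I$, and
$\int_0^\infty Q_rJ_r\,dr=I/2$. Let $u$ be smooth with compact support. For
$0<\theta<1$,
$$\frac d{d\theta}\E u(W_\theta)
  =-\frac1{2\kappa}\E\big\la\nabla u(W_\theta),\,S-\kappa\Sigma B^{-1/2}\zeta\big\ra.$$
The vectors $W_\theta+\kappa D_i$ and $W_\theta$ have the same distribution.
Integrate along $r\mapsto W_\theta+\kappa J_rD_i$, and then shift $\zeta$ by
$y_i$. This gives
$$0=\int_0^\infty\E\la\nabla u(W_\theta+\kappa J_rD_i),Q_rD_i\ra\,dr
   =\int_0^\infty\E\la\nabla u(W_\theta),Q_rD_iE_i\ra\,dr.$$
Let $\E_D$ denote expectation with $\zeta$ held fixed. We have
$\E[\sum_iD_i\,|\,\xi_1,\dots,\xi_n,\zeta]=-S$ and
$\int_0^\infty Q_r\,n\E_D[D_1\la y_1,\zeta\ra]\,dr=\kappa\Sigma B^{-1/2}\zeta$.
Summing the last display over $i$, we obtain
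\begin{equation}\label{cont}
  \frac d{d\theta}\E u(W_\theta)=\E\la\nabla u(W_\theta),V_\theta\ra,\qquad
  V_\theta=-\frac1{2\kappa}\int_0^\infty Q_r(Y_r'+Y_r'')\,dr,
\end{equation}
where
\begin{align*}
  Y_r'&=\sum_i\big(D_i(E_i-1)-\E_D[D_i(E_i-1)]\big),\\
  Y_r''&=n\E_D\big[D_1(E_1-1-\la y_1,\zeta\ra)\big].
\end{align*}

\emph{Part 3: Size of the velocity.} Let $I_l(A)$ be the contraction of a
symmetric $l$-tensor $A$ with the $l$-th Hermite tensor in $\zeta$. Then
$E_1=\sum_{l\ge0}I_l(y_1^{\otimes l})/l!$. Hypercontractivity
\citep[Theorem 5.10]{Janson97} gives
$\|I_l(A)\|_{L_p}\le(p-1)^{l/2}\sqrt{l!}\,\|A\|$. In particular, for fixed
$D_1$, the $L_p$-norm of $E_1-1$ is at most $C_p\|y_1\|$.

Let $v$ be in the range of $\Pi_j$, and put $s=2^j$. Then
$n\E|\la D_1,v\ra|^{p'}\le2s\|v\|^{p'}$ for every $p'\ge2$. Apply Rosenthal's
inequality given $\zeta$ to the i.i.d.\ copies of $U=\la D_1,v\ra(E_1-1)$, and
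then Minkowski's inequality:
\begin{align*}
  \|\la Y_r',v\ra\|_{L_p}
  &\le C_p\big(\|n\E_DU^2\|_{L_{p/2}}^{1/2}+(n\E|U|^p)^{1/p}\big)\\
  &\le C_p\kappa\sqrt s\,(1+r)^{-1/2}\|v\|.
\end{align*}
Next, $\la Y_r'',v\ra=\sum_{l\ge2}I_l(A_l)/l!$ with
$A_l=n\E[\la D_1,v\ra y_1^{\otimes l}]$, and $A_2=0$ by symmetry. An $l$-tensor
$A$ of norm $1$ can be read as a linear map into the $(l-1)$-tensors with
Hilbert--Schmidt norm $1$. Thus
$\la A,y_1^{\otimes l}\ra^2\le\|y_1\|^{2l-2}\|Ay_1\|^2$ and
$$n\E\|Ay_1\|^2\le\|n\E y_1\otimes y_1\|
  \le2\kappa^2\|\Sigma B^{-1}\|\le2\kappa^2/\theta.$$
By the Cauchy--Schwarz inequality,
$\|A_l\|^2\le4\kappa^2s\,\theta^{-1}(1+r)^{1-l}\|v\|^2$. Summing over $l\ge3$
gives
$$\|\la Y_r'',v\ra\|_{L_p}\le C_p\kappa\sqrt s\,\theta^{-1/2}(1+r)^{-1}\|v\|.$$
For $h$ in the range of $\Pi_j$, take $v=Q_rh$. With $m=1+\theta s$, we have
$\|v\|\le4m(m+r)^{-2}\|h\|$. Also
$\int_0^\infty m(m+r)^{-2}r^{-\gamma}dr=C_\gamma m^{-\gamma}$ for
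$\gamma\in\{1/2,3/4\}$. Hence
$$\|\la V_\theta,h\ra\|_{L_p}\le C_p\sqrt s\,
  \big((1+\theta s)^{-1/2}+\theta^{-1/2}(1+\theta s)^{-3/4}\big)\|h\|.$$
The integral of the right-hand side over $\theta\in(0,1)$ is at most
$C_p\|h\|$, uniformly in $s$.

\emph{Part 4: The coupling.} The superposition principle
\citep[Theorem 8.2.1]{AGS08} states the following. Suppose that a weakly
continuous curve of distributions $\pi_\theta$ on $\R^d$ solves the continuity
equation with a Borel velocity field $w_\theta$, and that
$\int_0^1\!\int\|w_\theta\|^q\,d\pi_\theta\,d\theta<\infty$ for some $q>1$. Then
there is a random absolutely continuous path $\tilde W_\theta\sim\pi_\theta$
whose derivative is $w_\theta(\tilde W_\theta)$ for almost every $\theta$.

By (\ref{cont}) and Part 3, this applies to the distributions of $W_\theta$,
with $w_\theta=\E[V_\theta\,|\,W_\theta=\cdot\,]$ and $q=3/2$. The inequalities
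of Minkowski and Jensen give
$$\|\la\tilde W_1-\tilde W_0,h\ra\|_{L_p}
  \le\int_0^1\|\la V_\theta,h\ra\|_{L_p}\,d\theta\le C_p\sum_j\|\Pi_jh\|.$$
Finally, $\tilde W_0$ and $\tilde W_1$ are distributed as $S$ and $G$,
respectively, plus an independent standard normal vector. Gluing these
couplings together adds at most $C_p\|h\|$, which proves (\ref{besov}).
\end{proof}

\paragraph{Construction of the Gaussian path.}
Let $\mu_j=e^j\lambda_*$ and $N_j=b\mu_j^{-\alpha}=N_0e^{-\alpha j}$ for
$j\ge0$. In the Hilbert space
$$\V=\bigoplus_{j\ge0}W^{1,2}\big([0,1];H_{\mu_j}\big),$$
let $\xi(z)$ be the vector whose $j$-th component is
$u\mapsto\psi_{\mu_je^u}(z)$. By Lemma \ref{lem-infl}, this component has norm
at most $C\sqrt{N_j}\,g(z)$ almost surely. Fix $\tau\ge1$ and put
$\tau_j=\tau e^{\alpha j/4}$. Write $\xi=\xi'+\xi''$, where $\xi'$ is obtained
by multiplying the $j$-th component by $\mathbf 1\{g\le\tau_j\}$ and centering.
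Then $\|\xi'\|_\V\le C\tau\sqrt{N_0}$.

Let $S',S''$ be the normalized sums of $\xi'(Z_i),\xi''(Z_i)$. Couple $S'$ with
$G'$ by Lemma \ref{lem-coupling}, where $\delta=C\tau\sqrt{N_0/n}$. Then draw
$G''$ given $G'$ so that $(G',G'')$ is Gaussian with the covariance of
$(\xi',\xi'')$. An independent uniform variable suffices to realize both next
to the given data. The vector $G'+G''$ lies almost surely in the closed linear
span of the values of $\xi$, so its components agree at the end points. It
therefore defines a continuous version of
$(\HH_\lambda)_{\lambda\ge\lambda_*}$. With $U'=S'-G'$ and $U''=S''-G''$,
\begin{equation}\label{decomp}
  \sqrt n\Delta_\lambda-\HH_\lambda=U_j'(u)+U_j''(u)
  \qquad\text{for }\lambda=\mu_je^u.
\end{equation}
The functionals $\ell_u:F\mapsto\la F_j(u),h\ra_{\mu_j}$ on $\V$ satisfy
\begin{equation}\label{ell}
  \|\ell_u\|\le C\|h\|_{\mu_j},\qquad
  \|\ell_u-\ell_{u'}\|\le|u-u'|^{1/2}\|h\|_{\mu_j}.
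\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
We may assume $N_0\le n$, since otherwise $\rho\ge c$. Sum the bounds of Lemma
\ref{lem-lin} over $j$. The exceptional events and the remainders
$\sqrt n(f_{n,\lambda}-f_\lambda-\Delta_\lambda)$ then contribute at most
$CN_0^2/n\le C\rho$ to each of (\ref{rate2})--(\ref{ratesup}), because
$\|f\|_2^2+\lambda_*\|f\|_H^2\le\|f\|_{\mu_j}^2$.

It remains to bound (\ref{decomp}). Take $\tau=b$, so that $U''=0$, and put
$\varepsilon^2=N_0n^{-1}\log n=b\lambda_*^\alpha\rho$. Lemma
\ref{lem-coupling}, (\ref{ell}), and (\ref{chain}) with $p=4$ give
$$\E\sup_u\la U_j'(u),h\ra_{\mu_j}^2\le C\varepsilon^2\|h\|_{\mu_j}^2.$$
The same quantity is at most $C\|h\|_2^2$, by (\ref{sob}) and Lemma
\ref{lem-infl} applied to $S'$ and $G'$ separately. Expand in the orthonormal
basis $e_i/\sqrt{t_i+\mu_j}$ of $H_{\mu_j}$, and use
$\sum_it_i/(t_i+\mu_j)=P\|\phi\|_{\mu_j}^2\le N_j$. This gives
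\begin{align*}
  \E\sup_u\|U_j'(u)\|_2^2&\le C\varepsilon^2N_j,\\
  \E\sup_u\|U_j'(u)\|_H^2&\le C\mu_j^{-1}\sum_i\min\{t_i/\mu_j,\varepsilon^2\}.
\end{align*}
Summation over $j$ proves (\ref{rate2}) and (\ref{rateH}).

For (\ref{ratesup}), take $h=\sqrt{\mu_j}\phi(x)$. The map
$\Phi(x)\mapsto\sqrt{\mu_j}\phi(x)$ is the restriction of a linear contraction
from $H$ to $H_{\mu_j}$. So the functionals indexed by $(u,x)$ have packing
numbers at most $C\eta^{-b-2}$. Inequality (\ref{chain}) with $p=b+3$ gives
$\E\sup_u\|U_j'(u)\|_\infty^2\le C\varepsilon^2/\mu_j$. Sum over $j$ again.
\end{proof}

\subsection{The Gaussian Path Across the Input Space}

\begin{proposition}\label{prop-sz}
Let $L$, $k$, and $P$ be as in Theorem \ref{thm-main}\,{\rm(b)}. Let
$\vartheta:\R\to\R$ be bounded and Lipschitz with
$\int\vartheta\,dF_{\mathcal N}=0$. Then
$$\lim_{\varepsilon\to0}\;\sup_{0<\lambda_*<\varepsilon}\;
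  \E\sup_{\lambda_*\le\lambda\le\varepsilon}
  \Big|\int\vartheta\Big(\frac{\HH_\lambda(x)}{\sigma_\lambda(x)}\Big)P_X(dx)\Big|=0.$$
\end{proposition}
\begin{proof}
For $m\ge1$, let $\chi_m(t)=(1-|\log_2t-m|)_+$ and $\chi_m(0)=0$. This function
is $C2^{-m}$-Lipschitz and vanishes outside $[2^{m-1},2^{m+1}]$. Define
$$\Lambda_m(\lambda)=\int\chi_m(\sigma_\lambda)\,
  \vartheta(\HH_\lambda/\sigma_\lambda)\,dP_X.$$

\emph{Part 1: One parameter.} The variable $\Lambda_m(\lambda)$ is centered. It
is a $C2^{-m}$-Lipschitz function of $\HH_\lambda$ for the norm $\|\cdot\|_2$,
and hence for the norm $\|\cdot\|_\lambda$. By Lemma \ref{lem-infl} with
$\mu=\lambda$, the covariance operator of $\HH_\lambda$ in $H_\lambda$ has norm
at most $C$. The Gaussian concentration inequality gives
\begin{equation}\label{conc}
  \|\Lambda_m(\lambda)\|_{\rm sg}\le C2^{-m}.
\end{equation}

\emph{Part 2: A semimetric.} Let $W$ be an isonormal Gaussian process on
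$L_2(P)$, whose norm is written $\|\cdot\|$ in this proof. Put
$\gamma_m(v)=\chi_m(\|v\|)\,\vartheta(W(v)/\|v\|)$ and
$D_m(v,v')=\|\gamma_m(v)-\gamma_m(v')\|_{\rm sg}$. Since
$\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$, we have
\begin{equation}\label{Dm}
\begin{split}
  D_m(v,v')&\le C\min\{1,2^{-m}\|v-v'\|\},\\
  D_m(v,v')&=0\quad\text{if }\min\{\|v\|,\|v'\|\}\ge2^{m+1}.
\end{split}
\end{equation}
The pair $(\HH_\lambda(x),\HH_{\lambda'}(x))$ has the same distribution as
$(W(v_{f_\lambda,\lambda,x}),W(v_{f_{\lambda'},\lambda',x}))$. By the triangle
inequality,
$$\|\Lambda_m(\lambda)-\Lambda_m(\lambda')\|_{\rm sg}\le d_m(\lambda,\lambda')
  :=\int D_m(v_{f_\lambda,\lambda,x},v_{f_{\lambda'},\lambda',x})\,P_X(dx).$$

\emph{Part 3: Covering numbers.} It will be shown that, for $\eta\in(0,1]$,
the half-line $(0,\infty)$ is a union of at most $C\eta^{-4}$ sets of
$d_m$-diameter at most $C\eta$, where $C$ does not depend on $m$.

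First, divide $(0,\infty)$ into at most $C\eta^{-2}$ sets on each of which the
bounded function $\|f_\lambda\|_H^2$ varies by at most $\eta^2$. Fix such a set
$I$, and fix $f=f_{\lambda_1}$ for some $\lambda_1\in I$. By (\ref{mono}),
$\|f_\lambda-f\|_\infty\le\eta$ on $I$. So $L'_{f_\lambda}-L'_f$ and
$w_{f_\lambda}-w_f$ are bounded by $b\eta$, and Lemma \ref{lem-comp} gives
$$\|v_{f_\lambda,\lambda,x}-v_{f,\lambda,x}\|\le C\eta\,s_\lambda(x).$$
Both vectors have norm $\asymp s_\lambda(x)$ by Lemma \ref{lem-var}. Hence
(\ref{Dm}) implies
\begin{equation}\label{freeze}
  D_m(v_{f_\lambda,\lambda,x},v_{f,\lambda,x})\le C\eta
  \qquad\forall\,\lambda\in I,\ x\in\X.
\end{equation}

Second, put $S_\lambda(x)=\la A_fu_{f,\lambda,x},u_{f,\lambda,x}\ra_H$, so that
$S_\lambda(x)\asymp\|v_{f,\lambda,x}\|^2$. Diagonalize $A_f$ and use
$(p-p')^2\le p^2-p'^2$ for $p\ge p'\ge0$. This shows that $S_\lambda(x)$ is
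non-increasing in $\lambda$ and that
$$\|v_{f,\lambda,x}-v_{f,\lambda',x}\|^2
  \le C\|u_{f,\lambda,x}-u_{f,\lambda',x}\|_2^2
  \le C\,|S_\lambda(x)-S_{\lambda'}(x)|.$$
Choose $C_1\ge1$ such that $S_\lambda(x)\ge C_14^m$ implies
$\|v_{f,\lambda,x}\|\ge2^{m+1}$, and put
$\bar S_\lambda=\min\{4^{-m}S_\lambda,2C_1\}$. Then
$$D_m(v_{f,\lambda,x},v_{f,\lambda',x})
  \le C\,|\bar S_\lambda(x)-\bar S_{\lambda'}(x)|^{1/2}.$$
Indeed, if $S_\lambda(x)$ and $S_{\lambda'}(x)$ are both at least $C_14^m$, the
left-hand side is $0$. If both are at most $2C_14^m$, the Lipschitz bound in
(\ref{Dm}) applies. In the remaining case,
$|\bar S_\lambda(x)-\bar S_{\lambda'}(x)|\ge1$.

The difference $\bar S_\lambda(x)-\bar S_{\lambda'}(x)$ has the same sign for
all $x$. Jensen's inequality and (\ref{freeze}) therefore give
$$d_m(\lambda,\lambda')\le C\eta+C\,|P_X\bar S_\lambda-P_X\bar S_{\lambda'}|^{1/2}
  \qquad\forall\,\lambda,\lambda'\in I.$$
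As $P_X\bar S_\lambda\in[0,2C_1]$, the set $I$ splits into at most $C\eta^{-2}$
sets of diameter at most $C\eta$. This proves the claim.

\emph{Part 4: Summation.} By (\ref{chain}), (\ref{conc}), and Part 3,
$$\E\sup_{\lambda\ge\lambda_*}|\Lambda_m(\lambda)|
  \le C2^{-m}+C\int_0^{C2^{-m}}\sqrt{\log(2+1/\eta)}\,d\eta\le C2^{-m}\sqrt m.$$
We have $\sum_{m\ge m_0}\chi_m(t)=1$ for $t\ge2^{m_0}$, and
$\sigma_\lambda\ge cs_\varepsilon$ for $\lambda\le\varepsilon$. So the
expectation in the proposition is at most
$$C\sum_{m\ge m_0}2^{-m}\sqrt m+C\,P_X\{cs_\varepsilon<2^{m_0}\}.$$
Let $\varepsilon\to0$, using Lemma \ref{lem-var}, and then let $m_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

Write $\hat f=f_{n,\hl}$. For $f_1,f_2\in H$, define
$$A_n(f_1,f_2)=P_n\Big(\int_0^1L''_{(1-s)f_1+sf_2}\,ds\;\Phi\otimes\Phi\Big).$$
If random elements $f_1,f_2$ both converge in probability to a fixed $f\in H$,
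then
\begin{equation}\label{hess}
  \|A_n(f_1,f_2)-A_f\|\to0\quad\text{in probability}.
\end{equation}
Indeed, when both are within $\eta$ of $f$, the norm is at most
$P_n\omega_\eta+\|(P_n-P)(L''_f\Phi\otimes\Phi)\|_\HS$, where
$\omega_\eta(z)=\sup_{|t|\le\eta}|L''(z,f(x)+t)-L''_f(z)|$. The second term is
$O_P(n^{-1/2})$, and $P\omega_\eta\to0$ as $\eta\to0$.

\begin{proof}[Proof of {\rm(a)}]
Let $S_n(\lambda)=\sqrt n(P_n-P)(L'_{f_\lambda}\Phi)$. Near $\lambda_0$, Lemma
\ref{lem-path} and (A) bound $\E\|\partial_\lambda S_n(\lambda)\|_H^2$
uniformly in $n$. Thus
$\E\sup_{|\lambda-\lambda_0|\le\eta}\|S_n(\lambda)-S_n(\lambda_0)\|_H=O(\eta)$
uniformly in $n$, and $S_n(\hl)=S_n(\lambda_0)+o_P(1)$. The first order
conditions give
$$\big(A_n(f_\hl,\hat f)+2\hl\big)\sqrt n(\hat f-f_\hl)=-S_n(\hl).$$
Since $A_n\ge0$, this implies $\hat f\to f_{\lambda_0}$ in probability. By
(\ref{hess}),
$\sqrt n(\hat f-f_\hl)=-K_{\lambda_0}^{-1}S_n(\lambda_0)+o_P(1)$. The central
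limit theorem in Hilbert spaces completes the proof.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
Fix a large $B$ and define $\lambda_*$ by $\lambda_*^{-\alpha}=B\sqrt n$. The
probability of $\hl<\lambda_*$ can be made arbitrarily small by the choice of
$B$, so it suffices to argue on the event $\hl\ge\lambda_*$. Constants may now
depend on $B$. We have $N_j\le C\sqrt ne^{-\alpha j}$. By Lemma \ref{lem-lin},
the event $\bigcap_j\Omega_{\mu_j}$ has probability at least $1-Cn^{-1/2}$, and
$\sum_j\E\,n\Gamma_{\mu_j}^2\le C$. We work on this event as well.

\emph{Part 1: The coupling error is small relative to $\sigma_\lambda$.} Use
the construction of Subsection \ref{sub-coupling} with a fixed $\tau\ge1$. For
$x\in\X_0$, take $h=\phi(x)$ in (\ref{ell}). Put $s_j=s_{\mu_j}(x)$ and
$\delta_j=\delta\sqrt{N_j}\le C\tau e^{-\alpha j/2}$. By Lemma \ref{lem-infl},
the standard deviations of $\ell_u(\xi')$ and $(\ell_u-\ell_{u'})(\xi')$ are at
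most $Cs_j$ and $Cs_j|u-u'|$. The second bound of Lemma \ref{lem-coupling} and
(\ref{chain}) with $p=4$ give
$$\E\sup_u|U_j'(u)(x)|\le C\big(\delta_j+\sqrt{\delta_js_j}\big).$$
Next, $\E[g^2\mathbf 1\{g>\tau_j\}\,|\,X]\le b/\tau_j^2$. Lemma \ref{lem-infl}
and (\ref{sob}), applied to $S''$ and $G''$ separately, give
$\E\sup_u|U_j''(u)(x)|\le Cs_j/\tau_j$. Therefore
$$\Upsilon(x)=\sum_j\mathbf 1\{s_j\ge\tau^4\}\,
  s_j^{-1}\sup_u\big|U_j'(u)(x)+U_j''(u)(x)\big|$$
satisfies $\E\Upsilon(x)\le C/\tau$.

\emph{Part 2: Proof of {\rm(\ref{clt})}.} Let $\vartheta$ be as in Proposition
\ref{prop-sz}, and suppose that $\hl\le\varepsilon$. If
$\hl\in[\mu_j,e\mu_j]$, then $\sigma_\hl\asymp s_{\mu_j}\ge s_\varepsilon$. By
Lemma \ref{lem-lin} and (\ref{decomp}),
\begin{align*}
  \Big|\int\vartheta\Big(\frac{\sqrt n(\hat f-f_\hl)}{\sigma_\hl}\Big)dP_X\Big|
  \le{}&\sup_{\lambda_*\le\lambda\le\varepsilon}
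     \Big|\int\vartheta\Big(\frac{\HH_\lambda}{\sigma_\lambda}\Big)dP_X\Big|
     +CP_X\{s_\varepsilon<\tau^4\}\\
  &+C\int\Upsilon\,dP_X+C\tau^{-4}\sup_j\sqrt n\,\Gamma_{\mu_j}.
\end{align*}
The last two terms have expectation at most $C/\tau$. For fixed $\tau$, the
expectations of the first two tend to $0$ as $\varepsilon\to0$, uniformly in
$n$. The left-hand side depends on neither $\tau$ nor $\varepsilon$, and the
probability of $\hl\le\varepsilon$ tends to $1$. So the left-hand side tends
to $0$ in probability. Approximating indicators of half-lines by Lipschitz
functions gives convergence in (\ref{clt}) for each $t$. Uniformity in $t$
follows from monotonicity and the continuity of $F_{\mathcal N}$.

\emph{Part 3: The sandwich estimate.} By Lemma \ref{lem-var},
$P_X\{\sigma_\hl\le M\}\to0$ in probability for every $M$. It therefore
suffices to show $\|\hat\sigma_n-\sigma_\hl\|_2=O_P(1)$. Put
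$u_x=K_\lambda^{-1}\Phi(x)$ and
$$\bar\sigma_\lambda(x)^2=P(L'_{f_\lambda}u_x)^2,\qquad
  \tilde\sigma_\lambda(x)^2=P_n(L'_{f_\lambda}u_x)^2.$$
Then $|\bar\sigma_\lambda(x)-\sigma_\lambda(x)|\le|P(L'_{f_\lambda}u_x)|
=|\dot f_\lambda(x)|\le a$. With suprema over $\lambda\in[\mu,e\mu]$, Lemma
\ref{lem-infl} for $h=\phi(x)$ and (\ref{sob}) give
$$\E\sup_\lambda\big(\tilde\sigma_\lambda(x)^2-\bar\sigma_\lambda(x)^2\big)^2
  \le CN^2s_\mu(x)^2/n.$$
As $\bar\sigma_\lambda\ge cs_\mu$, it follows that
$\E\sup_\lambda\|\tilde\sigma_\lambda-\bar\sigma_\lambda\|_2^2\le CN^2/n$. By
Lemmas \ref{lem-infl} and \ref{lem-lin} and (\ref{sob}), the variable
$$\Xi_\mu^2=n\Gamma_\mu^2+\|M[g^2]\|_\HS^2+\sup_\lambda\Big(
  N\|\Delta_\lambda\|_\mu^2+\|M[L''_{f_\lambda}]\|_\HS^2
  +\|\tilde\sigma_\lambda-\bar\sigma_\lambda\|_2^2\Big)$$
also has expectation at most $CN^2/n$. Hence
$\Xi=1+\sup_j\Xi_{\mu_j}=O_P(1)$.

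It remains to compare $\hat\sigma_n$ with $\tilde\sigma_\lambda$ for
$\lambda=\hl$. Let $\mu=\mu_j$ be such that $\lambda\in[\mu,e\mu]$, and put
$D=\hat f-f_\lambda$. Then $N\|D\|_\mu^2\le C\Xi^2$, so
$\max_i|D(X_i)|\le C\Xi$ and $NP_nD^2\le C\Xi^2$. Let $\mathsf K$ and
$\hat{\mathsf K}$ be the operators on $H_\mu$ which represent the Hessian forms
of the theoretical objective at $f_\lambda$ and of the empirical objective at
$\hat f$. Both are at least $c_0/2$, and $u_x=\mathsf K^{-1}\phi(x)$,
$\hat u_x=\hat{\mathsf K}^{-1}\phi(x)$. Since $P_n(\phi\otimes\phi)\le2I$, we
have $\|P_n(\omega\,\phi\otimes\phi)\|_\HS^2\le2NP_n\omega^2$ for every
$\omega$. With $\omega=L''_{\hat f}-L''_{f_\lambda}$, this gives
$\|\hat{\mathsf K}-\mathsf K\|_\HS\le C\Xi$, and therefore
$$\int\|\hat u_x-u_x\|_\mu^2\,P_X(dx)
  \le\|\hat{\mathsf K}^{-1}-\mathsf K^{-1}\|_\HS^2\le C\Xi^2.$$
Moreover, $P_n(L'_{\hat f}h)^2\le CP_n((g^2+D^2)h^2)\le C\Xi^2\|h\|_\mu^2$ for
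all $h$. Finally, the symmetry $u_x(x')=u_{x'}(x)$ shows
$$\int P_n\big((L'_{\hat f}-L'_{f_\lambda})u_x\big)^2P_X(dx)
  \le CNP_nD^2\le C\Xi^2.$$
The triangle inequality in $L_2(P_n)$ now yields
$\|\hat\sigma_n-\tilde\sigma_\hl\|_2\le C\Xi^2=O_P(1)$.
\end{proof}

\begin{proof}[Proof of {\rm(c)}]
By Lemma \ref{lem-path}, $(f_\hl(X)-f^*(X))^2/\hl\to0$ in probability. Together
with the assumption, this gives
$\sqrt n(f_\hl(X)-f^*(X))/\sigma_\hl(X)\to0$ in probability, so the change of
centering does not affect the limit in (b). The last assertion follows from
$\sigma_\hl(X)\to\infty$ in probability.
\end{proof}

\subsection{Proofs of Theorems \ref{thm-sharp} and \ref{thm-no}}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
\emph{Part 1: Construction.} Let $X$ be uniform on $[0,1)$, and let $Y$ be an
independent symmetric sign. Then (A)--(C) hold and $f_\lambda=f^*=0$. Put
$M_0=1$. Given $M_{l-1}$, choose $n_l\ge2lM_{l-1}^2$ such that
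\begin{equation}\label{choice}
  4^lM_{l-1}\,n_l\lambda_{n_l}^2\le1/l.
\end{equation}
Let $M_l$ be the smallest multiple of $M_{l-1}$ with $M_l\ge n_l$. Then
$M_l/n_l\to1$ and $M_l/M_{l+1}\to0$. Call the intervals $[(i-1)/M_l,i/M_l)$ the
$l$-cells. Let $k_l(x,x')$ be the indicator that $x$ and $x'$ lie in the same
$l$-cell, and put $k=\sum_{l\ge1}2^{-l}k_l$.

The integral operator of $k_l$ is $M_l^{-1}$ times the conditional expectation
given the $l$-cells. So the integral operator of $k$ has the eigenvalues
$\sum_{i\ge l}2^{-i}/M_i$, with multiplicity $M_l-M_{l-1}$ for $l\ge2$ and
$M_1$ for $l=1$. Its eigenfunctions span $L_2(P_X)$, so $H$ is dense. The
kernels of the eigenprojections are constant on the diagonal. Therefore
$\sigma_\lambda(x)^2=s_\lambda(x)^2=\sum_it_i^2/(t_i+\lambda)^2$.

From now on, $n=n_l$, $\lambda=\lambda_{n_l}$, and $l\to\infty$. The levels
below $l$ contribute at most $M_{l-1}$ to the last sum. Level $l$ contributes
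$(1+o(1))4^{-l}/(n\lambda^2)$, because $n\lambda\to\infty$. The higher levels
contribute at most $C4^{-l}/(M_{l+1}\lambda^2)$. By (\ref{choice}),
$\sqrt n/\sigma_\lambda=(1+o(1))2^ln\lambda$.

\emph{Part 2: The fine levels.} Let $\mathbf K$ be the Gram matrix,
$\mathbf Y=(Y_i)$, and $\mathbf a=(\mathbf K+n\lambda)^{-1}\mathbf Y$. Then
$f_{n,\lambda}=\sum_ia_ik(X_i,\cdot)$ and
$n\lambda a_i=Y_i-f_{n,\lambda}(X_i)$. Split $f_{n,\lambda}=f^-+f^0+f^+$
according to the levels of $k$ below, equal to, and above $l$.

We have $f^+(X)=0$ unless $X$ shares an $(l+1)$-cell with an observation. This
has probability at most $n/M_{l+1}\to0$. Next,
$$\E P_nf_{n,\lambda}^2
  =n^{-1}\E\tr\big(\mathbf K^2(\mathbf K+n\lambda)^{-2}\big)
  \le n^{-1}\E\tr\mathbf K/(n\lambda)\le1/(n\lambda).$$
Hence
$$\E\Big|2^ln\lambda f^0(X)-\sum_iY_ik_l(X_i,X)\Big|
  \le\frac n{M_l}\,\E P_n|f_{n,\lambda}|\to0.$$
By the Poisson limit theorem, $\sum_iY_ik_l(X_i,X)$ has the asserted limit.

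\emph{Part 3: The coarse levels.} Write $\mathbf K=\mathbf K^-+\mathbf K'$,
where $\mathbf K^-$ contains the levels below $l$. The vector of the values
$f^-(X_i)$ is $\mathbf f=\mathbf K^-\mathbf a$. We have
$\mathbf a^\top\mathbf f\ge0$ and
$n\lambda\mathbf a=\mathbf Y-\mathbf f-\mathbf K'\mathbf a$. So, in the
Euclidean norm, $|\mathbf f|\le|\Pi(\mathbf Y-\mathbf K'\mathbf a)|$, where
$\Pi$ is the orthogonal projection onto the range of $\mathbf K^-$. As its rank
is at most $M_{l-1}$,
$$\E\big[|\mathbf f|^2\,\big|\,X_1,\dots,X_n\big]
  \le M_{l-1}\big(1+\|\mathbf K'\|/(n\lambda)\big)^2.$$
The norm $\|\mathbf K'\|$ is at most the largest number of observations in an
$l$-cell. These numbers have bounded sixth moments, so
$\E\|\mathbf K'\|^2\le Cn^{1/3}\le C(n\lambda)^2$. Thus
$\E P_n(f^-)^2\le CM_{l-1}/n$. By Chebyshev's inequality, every $(l-1)$-cell
contains at least $n/(2M_{l-1})$ observations with probability at least
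$1-4M_{l-1}^2/n\to1$. In that case, $\|f^-\|_2^2\le2P_n(f^-)^2$. By
(\ref{choice}), $2^ln\lambda\|f^-\|_2\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-no}]
Put $\hat f=f_{n,\hl}$, $h_n=\sqrt n(\hat f-f^*)$, and $A=A_{f^*}$. The vector
$S_n=\sqrt nP_n(L'_{f^*}\Phi)$ is centered and $O_P(1)$. The first order
condition reads
$$S_n+A_n(f^*,\hat f)h_n+2\sqrt n\,\hl\hat f=0.$$
Fix $M$, and argue on the event $\|h_n\|_H\le M$. There
$\|\hat f\|_H\to\|f^*\|_H>0$, so that $\sqrt n\,\hl=O_P(1)$. If $v\perp f^*$,
then $\la\hat f,v\ra_H=O(n^{-1/2})$, and (\ref{hess}) gives
$$|\la S_n,v\ra_H|\le M\|Av\|_H+o_P(1).$$
By (B) and (C), $\la S_n,v\ra_H$ is asymptotically normal with variance at
least $c\la Av,v\ra_H$. Hence, if $Av\ne0$,
$$\limsup_{n\to\infty}\Pr\big(\|h_n\|_H\le M\big)
  \le CM\,\|Av\|_H\big/\la Av,v\ra_H^{1/2}.$$
Since $cT\le A\le bT$, the operator $A$ is compact and has infinite rank. For
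$\eta>0$, take two orthogonal eigenvectors with eigenvalues in $(0,\eta]$.
Their span contains some $v\ne0$ with $v\perp f^*$. For this $v$, the
right-hand side is at most $CM\sqrt\eta$. Let $\eta\to0$.
\end{proof}

\end{document}
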